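\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\calA}{\mathcal A}
\newcommand{\x}{\bm x}
\newcommand{\bt}{\bm\theta}
\newcommand{\bT}{\bm\Theta}
\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Neural Network Approximation:\\ A Tur\'an--Nazarov Inequality for Deep Periodic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tur\'an--Nazarov inequality for trigonometric sums is extended to neural networks of arbitrary depth with arbitrary real analytic periodic activation functions. If $\phi$ is such a network with $W$ neurons, $K\subseteq\R^d$ is a convex body, and $E\subseteq K$ has positive measure, then $\sup_K|\phi|\le(2d|K|/|E|)^{\nu}\sup_E|\phi|$. The exponent $\nu$ depends only on $W$ and the activation functions, and the weights are unrestricted. For sine networks, the best exponent as $|E|\to0$ lies between $3^W$ and $2^{O(W^4)}$. We also determine all limits of networks of fixed size. Convergence in measure on one set of positive measure forces locally uniform convergence on $\R^d$, and the limits are exactly the finite formulas in the activation functions and their derivatives. The inequality and the description of limits hold in every quasianalytic Denjoy--Carleman class. This gives the exact smoothness threshold for approximation by networks of fixed size: a class contains a periodic superexpressive activation function if and only if it is not quasianalytic.
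\end{abstract}

\section{Introduction}

This paper determines how smooth a periodic activation function can be if networks of fixed size are to approximate all continuous functions. The answer comes from a rigidity property of networks with analytic periodic activation functions: their size on any set of positive measure controls their size everywhere, independently of the weights.

Periodicity is a main source of super approximation power. Shen, Yang, and Zhang \cite{SYZ21} reached the rate $O(2^{-N})$ for Lipschitz functions with three hidden layers of width $\max\{d,N\}$. Two of their three activation functions are built from the sawtooth $x-\lfloor x\rfloor$. Since piecewise constant functions obstruct training, they proposed looking for more regular substitutes. It was then found that some continuous activation functions give arbitrary accuracy with a fixed number of neurons \cite{Yar21,SYZ22}. Following \cite{Yar21}, a family of activation functions is \emph{superexpressive} if, for each $d$, the networks of some fixed size are dense in $C([0,1]^d)$.

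The continuous constructions in \cite{Yar21,SYZ22} generate a triangle wave. Yarotsky asked whether the sine function alone would suffice \cite{Yar21}, and he conjectured that it would not \cite{Yar23}. More generally, one would like to know what a network of fixed size can approximate when its periodic ingredient is analytic. Counting arguments do not help, because sine networks of fixed size already fit arbitrary finite data sets.

For one hidden layer of sine neurons, rigidity is expressed by a classical theorem of Tur\'an and Nazarov \cite{Tur,Naz}. If $p(t)=\sum_{j=1}^nc_je^{i\lambda_jt}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $I$, then
\[
\sup_I|p|\le\big(C|I|/|E|\big)^{n-1}\sup_E|p|,
\]
where $C$ is an absolute constant. The frequencies do not enter the bound. We show that this feature survives composition to any depth.

A \emph{network with $W$ neurons} and activation functions in $\calA$ has an input $\x\in\R^d$ and hidden neurons $y_1,\dots,y_W$. Each $y_i$ equals $\sigma(L)$ with $\sigma\in\calA$, or a product $LL'$, where $L$ and $L'$ are affine functions of $\x,y_1,\dots,y_{i-1}$. The output is an affine function of $\x,y_1,\dots,y_W$. All coefficients are arbitrary real numbers. A \emph{sine network} is one in which every neuron has the form $\sin L$.

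Let $M=(M_j)_{j\ge0}$ be a positive sequence with $M_0=M_1=1$ and $M_j/j!$ log-convex. The Denjoy--Carleman class $C\{M\}$ consists here of the smooth \emph{periodic} functions $\sigma:\R\to\R$ satisfying
\[
\sup_\R|\sigma^{(j)}|\le A^{j+1}M_j\quad\text{for some $A$ and all $j\ge0$.}
\]
The class is \emph{quasianalytic} if $\sum_jM_{j-1}/M_j=\infty$. We call $\calA$ a \emph{quasianalytic periodic family} if it is a finite subset of such a class. The choice $M_j=j!$ covers every finite family of real analytic periodic functions, elementary or not.

\begin{theorem}\label{thm:main}
Let $\calA$ be a quasianalytic periodic family and $W\in\N^+$. There is $\nu=\nu(\calA,W)$ such that
\begin{equation}\label{eq:main}
\sup_K|\phi|\le\Big(\frac{2d|K|}{|E|}\Big)^{\nu}\sup_E|\phi|
\end{equation}
for every $d\in\N^+$, every network $\phi$ on $\R^d$ with at most $W$ neurons, every convex body $K\subseteq\R^d$, and every $E\subseteq K$ of positive measure. For sine networks one also has
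\begin{equation}\label{eq:sine}
\sup_K|\phi|\le C_W\Big(\frac{d|K|}{|E|}\Big)^{\nu_W}\sup_E|\phi|,\qquad\nu_W=2^{cW^4},
\end{equation}
where $c$ is an absolute constant and $C_W$ depends only on $W$.
\end{theorem}

The exponent must grow exponentially with $W$. Indeed, set $g_0=x$ and $g_{i+1}=g_i-\sin g_i$. Then $g_W$ is a sine network with $W$ neurons and a zero of order $3^W$, so no exponent below $3^W$ is possible.

By a \emph{formula} we mean an element of the smallest algebra of functions that contains the polynomials and is closed under $g\mapsto\sigma^{(r)}(g)$ for all $\sigma\in\calA$ and $r\ge0$. For $\calA=\{\sin\}$, these are the finite expressions in real constants, the variables, $+$, $\times$, and $\sin$.

\begin{theorem}\label{thm:limits}
Let $\calA$ be a quasianalytic periodic family, and let $E\subseteq\R^d$ be bounded and of positive measure. A function $f:E\to\R$ is the limit in measure of networks with a bounded number of neurons if and only if it equals a formula almost everywhere. In that case, every such sequence of networks converges to this formula uniformly on each compact subset of $\R^d$.
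\end{theorem}

Adding ReLU or step neurons only allows switching between finitely many formulas.

\begin{corollary}\label{cor:relu}
Enlarge a quasianalytic periodic family by finitely many piecewise polynomial functions, each with finitely many pieces. Suppose that $f:[0,1]^d\to\R$ is the limit in measure of networks over the enlarged family with a bounded number of neurons. Then there are formulas $G_1,\dots,G_S$ over the original family such that $f(\x)\in\{G_1(\x),\dots,G_S(\x)\}$ for almost every $\x$. In particular, $1/(2-x_1)$ is not such a limit.
\end{corollary}

The smoothness assumption cannot be weakened within the Denjoy--Carleman scale.

\begin{theorem}\label{thm:threshold}
The class $C\{M\}$ contains a superexpressive activation function if and only if it is not quasianalytic.
\end{theorem}

Section~\ref{sec:dis} interprets these results and relates them to earlier work. Theorems~\ref{thm:main} and \ref{thm:limits} and Corollary~\ref{cor:relu} are proved in Section~\ref{sec:proof}. Section~\ref{sec:more} contains two complementary constructions and the proof of Theorem~\ref{thm:threshold}. Section~\ref{sec:con} concludes.

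\section{Discussion}\label{sec:dis}

\subsection{Application scope in machine learning}

Our results cover the sine networks used for implicit neural representations \cite{Sit}. They also cover activation functions such as $x+\sin^2x$, $\tanh(\sin x)$, and $e^{\cos x}$.

Suppose that a target $f$ and a learned function $\phi$ are both networks with at most $W$ neurons, and let $\nu=\nu(\calA,2W)$. Applied to $\phi-f$, inequality \eqref{eq:main} bounds the error outside a region $E$ by the error inside it. It also shows that $|\phi-f|\ge(4d)^{-\nu}\|\phi-f\|_{L^\infty([0,1]^d)}$ on at least half of the cube. Hence, for $n$ fresh independent uniform samples $\x_1,\dots,\x_n$,
\[
\|\phi-f\|_{L^\infty([0,1]^d)}\le(4d)^{\nu}\max_{i\le n}|\phi(\x_i)-f(\x_i)|
\]
with probability at least $1-2^{-n}$. No information about the weights is needed. The constant is very large, so this is a structural statement and not a practical error estimate.

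\subsection{Connection with VC-dimension}

An infinite VC-dimension is necessary for a fixed architecture to reach arbitrary accuracy, but it is not sufficient \cite[Section 2.2]{SYZ21}. The family $c\sin(\omega\sin(bx)+h)$ has a much stronger property: it approximates arbitrary values on every finite subset of $[0,1]$ \cite{Yar23}. Thus \eqref{eq:main} has no analogue for a finite set $E$ fixed in advance. The same networks are completely flexible on finite sets and, by Theorem~\ref{thm:limits}, rigid on sets of positive measure.

\subsection{Further interpretation of the theory}

Both hypotheses on $\calA$ matter. Without periodicity, there are real analytic superexpressive activation functions \cite{MP}, and \eqref{eq:main} fails for $1+\tanh(\lambda x)$ as $\lambda\to\infty$. Without quasianalyticity, there are periodic superexpressive activation functions by Theorem~\ref{thm:threshold}.

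The numbers $\nu(\calA,W)$ and $C_W$ come from compactness arguments, and we do not estimate them. For general $\calA$, no common lower bound on approximation rates is possible: Theorem~\ref{thm:fast} gives entire periodic activation functions with arbitrarily fast rates.

\subsection{Discussion on the literature}

Universal formulas of fixed size go back to \cite{Bos,MP,LR}. Networks with elementary superexpressive activation functions were constructed in \cite{Yar21,SYZ22}. Recent work treats Sobolev norms \cite{LYZ} and minimal numbers of neurons \cite{CWW}. Networks of growing size with sine and ReLU neurons attain root-exponential rates \cite{YZ}.

The closest negative results are Yarotsky's. Piecewise Pfaffian families are not superexpressive \cite{Yar21}, but this class contains no nonconstant periodic function. In \cite{Yar23}, he ruled out networks with a single layer of sine or sigmoid neurons and otherwise piecewise polynomial neurons. He also ruled out two-hidden-layer sine networks with one neuron in the second layer, and he described the limits of one-hidden-layer sine networks. His conjecture on general sine networks follows from the case $\calA=\{\sin\}$ of Theorem~\ref{thm:main} or Theorem~\ref{thm:limits}.

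Our proof draws on several known ideas. Uniform Bernstein inequalities for analytic families are studied in \cite{RY}, and Proposition~\ref{prop:compact} is a statement of this type. Removing rational resonances until equidistribution holds is familiar from the theory of nilmanifolds and generalized polynomials \cite{GT,BL}. Separated scales are treated as independent variables in reiterated homogenization \cite{AB}. The additional difficulty here is that phases are themselves outputs of oscillating networks with unbounded weights, so a later neuron may oscillate more slowly than an earlier one. Steps 2 and 3 of Section~\ref{sec:normal} resolve this by reordering the phases according to their speed.

\section{Theoretical Analysis}\label{sec:proof}

Section~\ref{sec:not} fixes notation and lists the cited tools. Section~\ref{sec:deduce} derives the main results from a normal form, Theorem~\ref{thm:normal}. That theorem is proved in Section~\ref{sec:normal}.

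\subsection{Notations}\label{sec:not}

Throughout this section $\calA$ is a quasianalytic periodic family. After rescaling the arguments, all its members have period $1$.
\begin{itemize}
\item $|E|$ is Lebesgue measure, $\T=\R/\mathbb Z$, and $e(t)=e^{2\pi it}$. We write $\|\cdot\|$ for the supremum norm on the box under consideration.
\item For nonnegative sequences, $a\lesssim b$ means $a_n=O(b_n)$, and $a\ll b$ means $a_n=o(b_n)$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.
\item An \emph{extended network} may also use the activation functions $\sigma^{(r)}$. A sequence of them has \emph{bounded size} if the numbers of neurons and the orders $r$ are bounded. The argument $L$ of a neuron $\sigma^{(r)}(L)$ is its \emph{preactivation}.
\end{itemize}

There is a polynomially bounded o-minimal expansion of the real field in which the restrictions of all $\sigma\in\calA$ to compact intervals are definable \cite{RSW}. For analytic $\calA$ we take $\R_{\rm an}$, in which all restricted analytic functions are definable. Definability is always meant with real parameters. We use the following facts; see \cite{DM} for the first three.
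\begin{itemize}
\item[(F1)] A definable set of positive measure has an interior point.
\item[(F2)] Near $0$, a definable function $g:(0,1)\to\R$ either vanishes identically or satisfies $s^N\le|g(s)|\le s^{-N}$ for some $N$. If $g$ is bounded, then $g(s)=g_0+O(s^\kappa)$ for some $g_0\in\R$ and $\kappa>0$.
\item[(F3)] A definable family of nonempty sets has a definable selection.
\item[(F4)] A Hausdorff limit of uniformly bounded compact sets from one definable family is definable \cite{MS,LS}.
\end{itemize}

The next lemma is a standard consequence; compare \cite{Mil}.

\begin{lemma}\label{lem:identity}
A formula that vanishes on a set of positive measure vanishes identically.
\end{lemma}
\begin{proof}
A formula is smooth, and it is definable on every compact box. By (F1) it vanishes on a ball. Consider a line through the center, and the maximal interval around the center on which the formula vanishes. At a finite endpoint, all derivatives along the line are zero. By (F2) the formula then vanishes slightly beyond the endpoint. So the interval is the whole line.
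\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:limits} and Corollary~\ref{cor:relu}}\label{sec:deduce}

The following theorem says that, asymptotically, large weights can only feed independent uniformly distributed angles into a fixed formula.

\begin{theorem}\label{thm:normal}
Let $\phi_n$ be nonzero networks on $[0,1]^d$ with at most $W$ neurons. After passing to a subsequence, there are an integer $0\le k\le W$, numbers $\lambda_n\ge\|\phi_n\|$, smooth maps $\bT_n:[0,1]^d\to\R^k$, and a nonzero formula $G(\x,\bt)$ of period $1$ in each $\theta_j$, such that:
\begin{itemize}
\item[(i)] $\phi_n(\x)/\lambda_n-G(\x,\bT_n(\x))\to0$ uniformly on $[0,1]^d$;
\item[(ii)] the image of Lebesgue measure under $\x\mapsto(\x,\bT_n(\x))$ converges weakly to Lebesgue measure on $[0,1]^d\times\T^k$;
\item[(iii)] if the $\phi_n$ are sine networks, every zero of $G$ in $[0,1]^{d+k}$ has order at most $\mu_W=2^{O(W^4)}$.
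\end{itemize}
\end{theorem}

By (i) and (ii), for every $\varepsilon>0$,
\begin{equation}\label{eq:sub}
\limsup_{n\to\infty}\big|\{|\phi_n|\le\varepsilon\lambda_n\}\big|\le\big|\{|G|\le2\varepsilon\}\big|.
\end{equation}
The right side tends to $0$ with $\varepsilon$ by Lemma~\ref{lem:identity}. The next lemma converts such qualitative information into a power law. For univariate $\phi$, put
\[
S(\phi,t)=\{x\in[0,1]:|\phi(x)|\le t\|\phi\|\}.
\]

\begin{lemma}\label{lem:iterate}
Let $\mathcal N$ consist of all networks, or of all sine networks, with at most $W$ neurons. Let $\nu>0$ and $\varepsilon_0\in(0,\frac12]$. Suppose that each nonzero univariate $\phi\in\mathcal N$ admits $\varepsilon\in[\varepsilon_0,\frac12]$ with $|S(\phi,\varepsilon)|\le\varepsilon^{1/\nu}$. Then, for all $\phi\in\mathcal N$ and all $K,E$ as in Theorem~\ref{thm:main},
\[
\sup_K|\phi|\le\varepsilon_0^{-1}\big(d|K|/|E|\big)^\nu\sup_E|\phi|.
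\]
\end{lemma}
\begin{proof}
We claim that $|S(\phi,t)|\le(t/\varepsilon_0)^{1/\nu}$ for all nonzero univariate $\phi\in\mathcal N$ and $t>0$. We prove this for $t\ge2^{-i}\varepsilon_0$ by induction on $i$. The case $i=0$ is trivial.

Let $2^{-i-1}\varepsilon_0\le t<\varepsilon_0$, and take $\varepsilon$ from the hypothesis. The set $S(\phi,t)$ is covered by the nondegenerate components $I$ of $S(\phi,\varepsilon)$. Each $I$ is a proper subinterval of $[0,1]$, so $\sup_I|\phi|=\varepsilon\|\phi\|$. The class $\mathcal N$ is invariant under affine substitutions, and $t/\varepsilon\ge2t$. Applying the induction hypothesis on each $I$ gives
\[
|S(\phi,t)|\le\sum_I|I|\Big(\frac{t}{\varepsilon\varepsilon_0}\Big)^{1/\nu}\le\Big(\frac t{\varepsilon_0}\Big)^{1/\nu}.
\]
This proves the claim, and with it the case $d=1$.

For general $d$ we use the ray argument of \cite{BG}. Let $|\phi|$ attain its maximum over $K$ at $\x_0$. For a unit vector $\bm v$, let $\rho(\bm v)$ and $\rho_E(\bm v)$ be the lengths of the intersections of $K$ and $E$ with the ray from $\x_0$ in direction $\bm v$. Polar coordinates give
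\[
|E|\le\int\rho^{d-1}\rho_E\,d\bm v\qquad\text{and}\qquad d|K|=\int\rho^d\,d\bm v.
\]
Hence $\rho_E/\rho\ge|E|/(d|K|)$ on some ray with $\rho>0$. The restriction of $\phi$ to this ray belongs to $\mathcal N$, and the case $d=1$ applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There is $\varepsilon_0\in(0,\frac12]$ such that $|S(\phi,\varepsilon_0)|\le\frac12$ for all nonzero univariate networks with at most $W$ neurons. Otherwise we could choose $\phi_n$ with $|S(\phi_n,1/n)|>\frac12$, contradicting \eqref{eq:sub}. Lemma~\ref{lem:iterate} with $\nu=\log_2(1/\varepsilon_0)$ gives \eqref{eq:main}.

For sine networks put $\nu=2\mu_W$. Suppose that the hypothesis of Lemma~\ref{lem:iterate} fails for every $\varepsilon_0$. Then there are $\phi_n$ with $|S(\phi_n,\varepsilon)|>\varepsilon^{1/\nu}$ for all $\varepsilon\in[\frac1n,\frac12]$. By \eqref{eq:sub},
\[
\big|\{|G|\le2\varepsilon\}\big|\ge\varepsilon^{1/(2\mu_W)}\quad\text{for all }\varepsilon\in(0,\tfrac12].
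\]
By (iii), near each zero of $G$ some directional derivative of order $r\le\mu_W$ is bounded away from zero. On lines in that direction, the elementary sublevel estimate bounds the length of $\{|G|\le2\varepsilon\}$ by $O(\varepsilon^{1/r})$. Fubini's theorem and compactness give $|\{|G|\le2\varepsilon\}|=O(\varepsilon^{1/\mu_W})$, a contradiction. So Lemma~\ref{lem:iterate} gives \eqref{eq:sine}.
\end{proof}

For the remaining proofs we record a dichotomy. Every sequence of networks of bounded size on a cube has a subsequence with one of two properties:
\begin{itemize}
\item[(a)] $|\phi_n|\to\infty$ in measure;
\item[(b)] $\phi_n-G(\cdot,\bT_n)\to0$ uniformly, where $G$ is a formula periodic in $\bt$, possibly zero, and $\bT_n$ satisfies (ii).
\end{itemize}
This is clear if infinitely many $\phi_n$ are zero. Otherwise assume $\lambda_n\to\lambda\in[0,\infty]$ in Theorem~\ref{thm:normal}. If $\lambda=\infty$, then \eqref{eq:sub} gives (a). If $\lambda<\infty$, then (b) holds with $\lambda G$ in place of $G$.

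In case (b), let $\chi:\R\to\R$ be bounded and Lipschitz, and let $A$ and $f$ be a measurable set and function. Approximating $1_A$ and $f$ in measure by continuous functions, we obtain from (ii)
\begin{equation}\label{eq:young}
\int_A\chi(\phi_n-f)\,d\x\longrightarrow\int_A\int_{\T^k}\chi\big(G(\x,\bt)-f(\x)\big)\,d\bt\,d\x.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Let $\phi_n\to f$ in measure on $E$. Fix a cube containing $E$ and an arbitrary subsequence. Case (a) is impossible, so a further subsequence satisfies (b). Take $A=E$ and $\chi(t)=\min\{1,|t|\}$ in \eqref{eq:young}. Then $G(\x,\bt)=f(\x)$ for almost every $\x\in E$ and all $\bt$.

Lemma~\ref{lem:identity} now gives $G(\x,\bt)\equiv G(\x,\bm0)$. Thus the further subsequence converges uniformly on the cube to the formula $G(\cdot,\bm0)$. By the same lemma, this formula is determined by $f$. Hence the whole sequence converges to it, on every cube containing $E$.

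Conversely, given a formula, replace each $\sigma^{(r)}$ by the $r$-th difference quotient of $\sigma$ with step $1/n$. The resulting networks have bounded size and converge locally uniformly to the formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
We may assume that the networks $\phi_n\to f$ share one architecture. Replace each piecewise polynomial neuron by one of its polynomial pieces. This gives sequences $\phi_n^1,\dots,\phi_n^S$ of networks of bounded size over the original family, with $\phi_n(\x)\in\{\phi_n^s(\x):s\le S\}$ at every point. Pass to a subsequence along which each of them satisfies (a) or (b). In case (b), denote the formula by $G^s$.

Let $A$ be the set of $\x$ such that $f(\x)\ne G^s(\x,\bm0)$ for all $s$ of type (b). Put $\chi_\delta(t)=\max\{0,1-|t|/\delta\}$. Since $\chi_\delta(\phi_n-f)\le\sum_s\chi_\delta(\phi_n^s-f)$, equation \eqref{eq:young} yields
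\[
|A|\le\sum_{s\text{ of type (b)}}\int_A\int\chi_\delta\big(G^s(\x,\bt)-f(\x)\big)\,d\bt\,d\x.
\]
For $\x\in A$, the function $G^s(\x,\cdot)-f(\x)$ is a nonzero formula, so its zero set is null. Letting $\delta\to0$ gives $|A|=0$.

Finally, if a formula $G$ equals $1/(2-x_1)$ on a set of positive measure, then $(2-x_1)G\equiv1$ on $\R^d$. This is impossible at $x_1=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}\label{sec:normal}

We rewrite the network one neuron at a time, introducing angle variables so that all preactivations become bounded. The plan is as follows.
\begin{enumerate}
\item Define towers of phases, in which each phase depends only on slower ones.
\item Show that, up to a bounded term, a preactivation is constant or faster than every angle on which it depends.
\item Insert this preactivation into the tower after removing resonances.
\item Prove that the phases of a tower are equidistributed.
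\item Bound the order of vanishing for sine networks.
\end{enumerate}

Networks with bounded preactivations are handled by the next proposition. Their weights may still be unbounded.

\begin{proposition}\label{prop:compact}
Let $H_n$ be nonzero extended networks of bounded size whose preactivations are uniformly bounded on a compact box $B$ with nonempty interior. Then a subsequence of $H_n/\|H_n\|$ converges in $C^\infty(B)$ to a nonzero formula. For sine networks, the preactivations and the functions $H_n/\|H_n\|$ are also uniformly bounded on every compact complex box.
\end{proposition}
\begin{proof}
It suffices to treat one architecture and one bound $C$ for the preactivations. Let $P$ be the set of weight vectors $p$ for which this bound holds on $B$ and the output $H_p$ is nonzero. The activation functions are evaluated only on $[-C,C]$. Therefore $P$, the map $(p,u)\mapsto H_p(u)$ on $P\times B$, and the norms $\|H_p\|_{C^r(B)}$ are definable.

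Call a definable family $(g_s)_{0<s<1}$ of smooth functions on $B$ \emph{expandable} if, for every $N$, there are a finite-dimensional space $Y$ of formulas and $y_s\in Y$ such that
\begin{equation}\label{eq:expand}
\|g_s-y_s\|_{C^r(B)}=O(s^N)\quad\text{as $s\to0$, for every $r$.}
\end{equation}
We may take $y_s$ to be the interpolant of $g_s$ at a fixed interpolation set for $Y$. Its coordinates are then definable functions of $s$. By (F2), all $C^r$ norms of an expandable family are $O(s^{-N'})$ for one $N'$. It follows that sums, products, and definable scalar multiples of expandable families are expandable.

Let $g_s$ be expandable and bounded, and let $\tau$ be one of the functions $\sigma^{(j)}$. Take $N\ge1$ in \eqref{eq:expand}. By (F2), $y_s=y_0+O(s^\kappa)$ in $Y$. Choose $J$ with $\kappa(J+1)\ge N$. Taylor's theorem gives, in every $C^r(B)$,
\[
\tau(g_s)=\sum_{j=0}^J\frac{\tau^{(j)}(y_0)}{j!}(y_s-y_0)^j+O(s^N).
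\]
The sum lies in a fixed finite-dimensional space of formulas, so $\tau(g_s)$ is expandable. By induction over the neurons, $H_{p(s)}$ is expandable for every definable curve $p:(0,1)\to P$.

For such a curve, (F2) gives $\|H_{p(s)}\|\ge s^N$ near $0$ for some $N$. Using \eqref{eq:expand} with $N+1$, we conclude:
\begin{itemize}
\item[$(*)$] As $s\to0$, the functions $H_{p(s)}/\|H_{p(s)}\|$ are bounded in each $C^r(B)$, and their uniform limit points are formulas.
\end{itemize}
If $\|H_p\|_{C^r}/\|H_p\|$ were unbounded on $P$, then (F3) would give a definable curve on which it exceeds $1/s$. This contradicts $(*)$. By the Arzel\`a--Ascoli theorem, a subsequence of $H_n/\|H_n\|$ converges in $C^\infty(B)$ to some $G$ with $\|G\|=1$. Applying (F4) to the graphs shows that $G$ is definable. Now (F3) gives a definable curve with $\big\|H_{p(s)}/\|H_{p(s)}\|-G\big\|<s$, so $G$ is a formula by $(*)$.

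For sine networks, fix a compact complex box $B'\supseteq B$ and argue by induction over the neurons. Let $g$ be the next preactivation, or the output. The earlier preactivations are bounded on $B'$ uniformly over $P$, so $g$ is definable in $\R_{\rm an}$ on $P\times B'$. All formulas are entire, and the argument above applies with the supremum norm on $B'$ in place of the $C^r$ norms. It gives $\sup_{B'}|g|\le C'\sup_B|g|$ uniformly over $P$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
All functions and scalars below are sequences indexed by $n$, except for limits and for integer or rational coefficients. We omit the index. We pass to subsequences finitely many times without further comment.

\mystep{1}{Set up towers of phases.}
Call $H(\x,\bt)$, with $\bt\in\R^k$, \emph{admissible} if it has period $1$ in each $\theta_j$ and is given by extended networks of bounded size whose preactivations are uniformly bounded on each compact subset of $[0,1]^d\times\R^k$. Admissibility is preserved by:
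\begin{itemize}
\item linear combinations with arbitrary, possibly unbounded, coefficients;
\item products and partial derivatives;
\item setting some $\theta_j$ equal to $0$, or substituting $q\bt$ for $\bt$ with a fixed $q\in\N^+$.
\end{itemize}
Apply Proposition~\ref{prop:compact} on $[0,1]^d\times[0,2]^k$. It shows that a bounded admissible sequence converges in $C^\infty$ to a formula along a subsequence. This formula is periodic in $\bt$ by Lemma~\ref{lem:identity}.

Consider admissible $h_1,\dots,h_k$, with the indices divided into consecutive blocks $I_1,\dots,I_L$. We say that a function has \emph{level} at most $\ell$ if it depends only on $\x$ and the $\theta_j$ with $j\in I_1\cup\dots\cup I_\ell$. Assume that $h_j$ has level at most $\ell-1$ whenever $j\in I_\ell$. We can then define recursively
\[
\Theta_j(\x)=h_j(\x,\bT(\x)),\qquad H^\flat(\x)=H(\x,\bT(\x)),\qquad DH=\nabla_{\x}H+\sum_j\partial_{\theta_j}H\;Dh_j.
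\]
The components of $DH$ are admissible when $H$ is, and the chain rule gives $\nabla H^\flat=(DH)^\flat$.

These data form a \emph{tower} if there are speeds $1=\omega_0\ll\omega_1\ll\dots\ll\omega_L$ such that, for each $\ell\ge1$:
\begin{itemize}
\item for $j\in I_\ell$, the sequence $Dh_j/\omega_\ell$ converges uniformly to a vector $\bm a_j$ of formulas;
\item the vector functions $\bm a_j$, $j\in I_\ell$, are linearly independent over $\Q$.
\end{itemize}
Each $\bm a_j$ with $j\in I_\ell$ has level at most $\ell-1$. By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:nonres}
\bm a_{\bm m}:=\sum_{j\in I_\ell}m_j\bm a_j\ne\bm0\quad\text{almost everywhere, for each }\bm m\in\mathbb Z^{I_\ell}\setminus\{\bm0\}.
\end{equation}

\mystep{2}{Remove bounded dependence on fast angles.}
Fix a tower. We claim that every admissible $g$ can be written as
\begin{equation}\label{eq:reduce}
g=H+b+c,
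\end{equation}
where $b$ is bounded and admissible, $c$ is a sequence of constants, and $H$ is admissible. Moreover, either $H=0$, or there is $\ell\ge0$ such that
\begin{equation}\label{eq:fast}
H\text{ has level at most }\ell\quad\text{and}\quad\omega_\ell\ll\|DH\|\lesssim\|Dg\|.
\end{equation}

To prove this, let $H$ be admissible of level at most $\ell$, where $\ell\ge1$. Obtain $H^\circ$ by setting $\theta_j=0$ for $j\in I_\ell$, and put $\gamma=\|H-H^\circ\|$. We first show that
\begin{equation}\label{eq:speed}
\gamma\,\omega_\ell\lesssim\|DH\|\quad\text{and}\quad\|DH^\circ\|\lesssim\|DH\|.
\end{equation}
We may assume $\gamma>0$. Then $(H-H^\circ)/\gamma$ converges in $C^\infty$ to a nonzero formula $F$. Since the lower speeds are $o(\omega_\ell)$,
\begin{equation}\label{eq:gamma}
\frac{DH-DH^\circ}{\gamma\,\omega_\ell}\longrightarrow\bm\Gamma:=\sum_{j\in I_\ell}\partial_{\theta_j}F\;\bm a_j\quad\text{uniformly.}
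\end{equation}
The function $F$ is nonzero and vanishes when the angles in $I_\ell$ are zero. Hence some Fourier coefficient $\widehat F_{\bm m}$ in these angles, with $\bm m\ne\bm0$, is nonzero on an open set of the remaining variables. The corresponding coefficient of $\bm\Gamma$ is $2\pi i\widehat F_{\bm m}\bm a_{\bm m}$. By \eqref{eq:nonres} it is not identically zero.

So there are points $u,u'$, differing only in the angles in $I_\ell$, with $\bm\Gamma(u)\ne\bm\Gamma(u')$. The function $DH^\circ$ does not depend on these angles. Therefore
\[
DH(u)-DH(u')=\gamma\,\omega_\ell\big(\bm\Gamma(u)-\bm\Gamma(u')+o(1)\big).
\]
This proves the first bound in \eqref{eq:speed}, and the second follows from \eqref{eq:gamma}. For $\ell=0$, let $H^\circ$ be the constant $H(\bm0)$. Then \eqref{eq:speed} holds by the mean value theorem.

Now start with $H=g$ and $\ell=L$. If $\gamma\to\infty$, stop: \eqref{eq:speed} gives \eqref{eq:fast}. If $\gamma$ is bounded, add $H-H^\circ$ to $b$, replace $H$ by $H^\circ$, and decrease $\ell$. By \eqref{eq:speed}, the bound $\|DH\|\lesssim\|Dg\|$ is preserved. If the procedure passes level $0$, only a constant remains. This proves the claim.

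\mystep{3}{Insert a preactivation into the tower.}
We claim that, after adding at most one phase to the tower,
\begin{equation}\label{eq:insert}
g=\sum_jr_jh_j+b+c,
\end{equation}
with fixed rational $r_j$, bounded admissible $b$, and constants $c$. Apply \eqref{eq:reduce}. If $H=0$, we are done. Otherwise put $\omega=\|DH\|$. By \eqref{eq:fast}, $\omega\to\infty$, and $H$ involves only blocks whose speed is $o(\omega)$. There are three cases.
\begin{itemize}
\item For every $\ell$, either $\omega\ll\omega_\ell$ or $\omega_\ell\ll\omega$. Add $H$ as a new phase, in a block of its own with speed $\omega$. The limit of $DH/\omega$ is nonzero, so we obtain a tower.
\item For some $\ell$ we have $\omega\asymp\omega_\ell$, and $\bm a=\lim DH/\omega_\ell$ is outside the rational span of the $\bm a_j$, $j\in I_\ell$. Add $H$ to the block $I_\ell$. Again we obtain a tower.
\item For some $\ell$ we have $\omega\asymp\omega_\ell$ and $\bm a=\sum_{j\in I_\ell}r_j\bm a_j$ with $r_j\in\Q$. Then $g'=H-\sum_{j\in I_\ell}r_jh_j$ satisfies $\|Dg'\|\ll\omega_\ell$. Repeat the argument with $g'$ in place of $g$.
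\end{itemize}
By the upper bound in \eqref{eq:fast}, the index $\ell$ strictly decreases between occurrences of the third case. The procedure therefore stops and gives \eqref{eq:insert}. The old functions do not depend on the new angle, so $H^\flat$ and $DH$ are unchanged for every old $H$.

Let $q$ be a common denominator of the $r_j$. Replace the phases by $h_j(\x,q\bt)/q$, and every other admissible function $H$ by $H(\x,q\bt)$. We obtain a tower with the same speeds. The map $\bT$ is divided by $q$, and each $H^\flat$ is unchanged. With the integer vector $\bm m=q\bm r$, equation \eqref{eq:insert} gives $g^\flat=\bm m\cdot\bT+b^\flat+c$. By periodicity,
\begin{equation}\label{eq:neuron}
\sigma(g^\flat)=Y^\flat,\qquad\text{where}\quad Y=\sigma\big(\bm m\cdot\bt+b+c-\lfloor c\rfloor\big).
\end{equation}
The function $Y$ is periodic in $\bt$, and its last preactivation is bounded on compact sets. So $Y$ is admissible.

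We may assume that all $\phi_n$ have the same architecture. Start with the empty tower and treat the neurons in order. Affine combinations and products preserve admissibility, and \eqref{eq:neuron} handles the other neurons. We end with a tower of $k\le W$ phases and an admissible $H$ with $H^\flat=\phi_n$. Put $\lambda_n=\|H\|\ge\|\phi_n\|$. By Proposition~\ref{prop:compact}, $H/\lambda_n$ converges uniformly to a nonzero periodic formula $G$. This proves (i).

\mystep{4}{Prove equidistribution.}
Let $\rho$ be a weak limit point of the measures in (ii). Its marginal in $\x$ is Lebesgue measure. Suppose that the same is true of its marginal in the variables $u$ consisting of $\x$ and the angles in $I_1,\dots,I_{\ell-1}$.

Take $\bm m\in\mathbb Z^{I_\ell}\setminus\{\bm0\}$ and a smooth function $\zeta(u)$, periodic in the angles, that vanishes for $\x$ near the boundary of the cube. The integral of $\nabla[\zeta\,e(\bm m\cdot\bt)]^\flat$ over the cube is zero. Dividing by $\omega_\ell$ and passing to the limit gives
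\[
\int\zeta(u)\,\bm a_{\bm m}(u)\,e(\bm m\cdot\bt)\,d\rho=\bm0.
\]
Since $\zeta$ is arbitrary, \eqref{eq:nonres} shows that the conditional expectation of $e(\bm m\cdot\bt)$ given $u$ vanishes almost everywhere. Thus the angles in $I_\ell$ are conditionally uniform. By induction on $\ell$, the measure $\rho$ is Lebesgue measure. This proves (ii).

\mystep{5}{Bound the order of vanishing for sine networks.}
Let $Y_1,\dots,Y_W$ be the admissible functions that represent the neurons. A \emph{truncation} of a function is obtained by setting the angles in all blocks above some level $\ell\in\{0,\dots,L\}$ equal to zero. For each $n$, let $V_i$ be the linear span of $1,x_1,\dots,x_d$ and the truncations of $Y_1,\dots,Y_i$. This space is closed under truncation, and inserting a later phase creates no new truncation of its elements.

Steps 2 and 3 construct $b$ and the new phase using only truncations and linear combinations. By induction, at the $i$-th neuron both lie in $V_{i-1}$. By \eqref{eq:neuron}, each truncation of $Y_i$ is a single sine neuron whose preactivation is a linear function of $\bt$ plus an element of $V_{i-1}$. Consequently $H$ is a sine network with $r\le W(W+1)$ neurons and bounded preactivations $g_1,\dots,g_r$. Here we write the neurons as $\sin g_j$.

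By Proposition~\ref{prop:compact} and Vitali's theorem, $H/\lambda_n\to G$ locally uniformly in the complex variables, and the $g_j$ are locally uniformly bounded there. Let $G$ have a zero of order $\mu$ at $u$. Choose a real direction $v$ such that $z\mapsto G(u+zv)$ has a zero of order $\mu$ at $0$. Choose a complex disk around $0$, independent of $n$, on which all the functions
\[
w_j(z)=g_j(u+zv)-g_j(u)
\]
have modulus less than $1$. For large $n$, Rouch\'e's theorem gives a small regular value $\xi$ such that $H(u+zv)/\lambda_n=\xi$ has at least $\mu$ simple solutions in the disk.

Regard $z,w_1,\dots,w_r$ as unknowns. Each $w_j$ is an affine function of $z$ and the $\sin w_i,\cos w_i$ with $i<j$. The equation $H/\lambda_n=\xi$ is affine in $z$ and all the $\sin w_i,\cos w_i$. Taking real and imaginary parts gives $2r+2$ real equations in $2r+2$ unknowns. They have degree at most $2$ in the unknowns and the functions
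\[
e^{\pm\operatorname{Im}w_j},\qquad\sin\operatorname{Re}w_j,\qquad\cos\operatorname{Re}w_j.
\]
Our solutions are nondegenerate, because the equations for the $w_j$ are triangular and the roots are simple.

We use Khovanskii's theorem \cite[\S1.4]{Kho}. Consider $N$ equations in $N$ real unknowns, of degree at most $2$ in the unknowns, in $a$ exponentials of linear forms, and in the sines and cosines of $b$ linear forms. In the region where the latter forms have modulus less than $\pi/2$, the number of nondegenerate solutions is at most
\[
2^N(2N+b+1)^{a+b}\,2^{\,b+(a+b)(a+b-1)/2}.
\]
With $N=2r+2$, $a=2r$, and $b=r$, we get $\mu\le2^{O(r^2)}=2^{O(W^4)}$. This proves (iii).
\end{proof}

\section{Approximation with smooth periodic activation functions}\label{sec:more}

This section shows that the results above are sharp in two respects. The first construction is that of Maiorov and Pinkus \cite{MP}, who store a dense sequence of functions in one activation function. We carry it out inside a prescribed class.

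\begin{theorem}\label{thm:nonqa}
If $\sum_jM_{j-1}/M_j<\infty$, there is $\tau\in C\{M\}$ with $\tau(t+\frac12)=-\tau(t)$ and the following property. For every $d$, the $\tau$-networks with two hidden layers and $(d+1)(2d+1)$ neurons are dense in $C([0,1]^d)$.
\end{theorem}
\begin{proof}
For a nonincreasing summable positive sequence $(a_j)_{j\ge0}$, there is a smooth $u$ supported in $[0,\sum_ja_j]$ with $\int u=1$ and $|u^{(j)}|\le2^j/(a_0\cdots a_j)$ \cite[Theorem 1.3.5]{Hor}. Take $a_0=\delta$ and $a_j=\min\{\delta,2M_{j-1}/M_j\}$. Then $|u^{(j)}|\le C_\delta M_j$, and the support of $u$ shrinks to a point as $\delta\to0$.

Convolution with $u$ is a bijection on polynomials. Given an interval $J$, we can therefore convolve $u$ with a suitable truncated polynomial to obtain a function supported in $J$ that equals any prescribed polynomial on the middle third of $J$. Its derivatives are bounded by $CM_j$ for some $C$.

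Enumerate the rational polynomials as $P_1,P_2,\dots$, and choose disjoint intervals $J_i\subseteq(\frac18,\frac38)$. Construct $f_i$ supported in $J_i$, with $|f_i^{(j)}|\le C_iM_j$, whose restriction to the middle third is an affine reparametrization of $P_i|_{[-1,1]}$. Put $\tau=\sum_i2^{-i}C_i^{-1}f_i$ on $[0,\frac12]$, and extend it by $\tau(t+\frac12)=-\tau(t)$. Then $\tau\in C\{M\}$. Every continuous function on a compact interval is a uniform limit of single neurons $c\,\tau(wt+b)$.

By Kolmogorov's theorem \cite{Kol}, every $f\in C([0,1]^d)$ has the form
\[
f(\x)=\sum_{q=0}^{2d}\Phi_q\Big(\sum_{p=1}^d\psi_{q,p}(x_p)\Big)
\]
with continuous $\Phi_q$ and $\psi_{q,p}$. Approximate each $\Phi_q$ by one neuron on a neighborhood of the range of its argument. Then approximate each $\psi_{q,p}$ closely enough by one neuron.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
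Combine Corollary~\ref{cor:relu} and Theorem~\ref{thm:nonqa}.
\end{proof}

Analytic periodic activation functions never give arbitrary accuracy at a fixed size. The second construction shows that they can nevertheless attain any prescribed rate.

\begin{theorem}\label{thm:fast}
Given $d$ and positive numbers $\varepsilon_1,\varepsilon_2,\dots$, there is an entire periodic activation function $\sigma$ with the following property. For every $W\ge2(d+1)(2d+1)$, each $1$-Lipschitz function on $[0,1]^d$ is within $\varepsilon_W$, in the uniform norm, of a two-hidden-layer $\sigma$-network with at most $W$ neurons.
\end{theorem}
\begin{proof}
Put $W_0=(d+1)(2d+1)$ and $\eta_k=\min\{\varepsilon_W:W<2^{k+2}W_0\}$ for $k\ge0$. The $1$-Lipschitz functions vanishing at $\bm0$ form a compact set. So finitely many networks from Theorem~\ref{thm:nonqa}, for any fixed non-quasianalytic class, approximate all of them within $\eta_k/2$. Replacing $\tau$ by a sufficiently close Fej\'er mean $T_k$ keeps the error below $\eta_k$. Since $\tau(t+\frac12)=-\tau(t)$, the trigonometric polynomial $T_k$ has only odd frequencies.

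Choose $\delta_k>0$ so small that $\sigma(t)=\sum_{k\ge0}\delta_kT_k(2^kt)$ converges locally uniformly on $\mathbb C$. A frequency of $\sigma$ is congruent to $2^k$ modulo $2^{k+1}$ exactly when it comes from the $k$-th term. Hence
\[
T_k(t)=\frac1{2^{k+1}\delta_k}\sum_{j=0}^{2^{k+1}-1}(-1)^j\,\sigma\big(2^{-k}t+j2^{-k-1}\big).
\]
Thus $2^{k+1}W_0$ neurons give the error $\eta_k$. It remains to choose $k$ with $2^{k+1}W_0\le W<2^{k+2}W_0$, and to absorb $f(\bm0)$ into the output bias.
\end{proof}

\section{Conclusion}\label{sec:con}

We have proved a Tur\'an--Nazarov inequality for networks of any depth with analytic, or more generally quasianalytic, periodic activation functions. Its constants do not depend on the weights. The underlying normal form also identifies the limits of networks of fixed size as finite formulas. It shows that quasianalyticity is exactly what prevents a Denjoy--Carleman class from containing a periodic superexpressive activation function. Two quantitative questions about sine networks remain open: an explicit bound for $C_W$, and the true growth of the best exponent between $3^W$ and $2^{O(W^4)}$.

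\end{document}
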